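# SIEVE ESTIMATES OF VALUE AT RISK WITHOUT INVERTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We forecast the conditional quantile of a time series given its entire observed past, when the series is driven by a scalar hidden state following a recursion of GARCH or CAViaR type. The recursion and the conditional density of the observations are unknown functions of smoothness $s\ge3$ on a compact domain. We assume that this density and the derivative of the recursion in the state are bounded away from zero, and that the state is uniformly ergodic with a bounded stationary density. We assume neither contraction nor invertibility. Over this class the minimax mean squared forecast error has exact order $1/\log n$. It is attained by a sieve estimate which also converges at a polynomial rate whenever the Lyapunov exponent is nonzero. For positive Lyapunov exponents, where the past does not determine the state, we find the minimax rate up to logarithmic factors in terms of a moment index of the derivative. For large index, non-invertibility costs exactly one degree of smoothness. If the derivative may vanish, no uniformly consistent forecast exists.

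## 1. Introduction

Up to sign, the value at risk of an asset is the quantile $q_t$ of its return $Y_t$ defined by

$$pr(Y_t\le q_t\mid \mathbf I_{t-1})=\alpha, \tag{1}$$

where $\mathbf I_{t-1}$ contains everything observed before time $t$. (Franke *et al.* 2007) estimate it by the method of sieves, prescribing neither a parametric form nor an innovation law. They represent $\mathbf I_{t-1}$ by an observable regressor of fixed dimension. The parametric models which motivate their work, GARCH (Bollerslev 1986) and CAViaR (Engle and Manganelli 2004), instead carry the whole past in a recursively updated state. A nonparametric form of such models is

$$W_t\sim k(Z_t,\cdot),\qquad Z_{t+1}=g(Z_t,W_t). \tag{2}$$

The observation $W_t$ consists of $Y_t$ and possibly other market variables. The state $Z_t$, for instance a volatility, is hidden. Both $g$ and the density $k$ are unknown.

Inference for (2) usually rests on *invertibility*, the possibility of recovering $Z_t$ from past observations (Granger and Andersen 1978). Sufficient conditions for parametric models are given by (Straumann and Mikosch 2006), (Wintenberger 2013) and (Blasques *et al.* 2018). (Chan and Tong 2010) relate a local form of invertibility to a Lyapunov exponent, and (Sorokin 2011) shows that stationary volatility models can fail to be invertible.

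The nonparametric theory assumes that $g$ is a contraction in the state. Under this assumption (Bühlmann and McNeil 2002) propose an iterative estimate, and (Meister and Kreiss 2016), (Wechsung and Neumann 2022) and (Deng *et al.* 2026) obtain nearly the usual regression rates. (Dogariu *et al.* 2025) treat deterministic systems with Lipschitz constant one. At the other extreme, the quantile forecasts of (Biau and Patra 2011) are consistent for general ergodic series, but have no rate.

In this paper we ask whether the value at risk can be learned when nothing is known about the stability of the recursion. The quantile (1) is well defined even if $Z_t$ cannot be recovered. It is then a quantile of a mixture over the possible states. Let $\chi=E\log\partial_z g(Z_t,W_t)$ be the Lyapunov exponent and $D$ the number of arguments of $g$. Under the smoothness, positivity, strict monotonicity and ergodicity assumptions (A1)–(A3) below, we prove the following.

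- The hidden state adds predictive information to the observed past if and only if $\chi>0$.
- The quantile can nevertheless be learned uniformly over all values of $\chi$. The minimax mean squared error has exact order $1/\log n$.
- The same estimate has a polynomial rate for every model with $\chi\ne0$. For $\chi>0$ we determine the minimax exponent under a moment condition of order $\kappa$. For $\kappa\ge2$ the rate is $n^{-2(s-1)/(2(s-1)+D)}$, up to logarithms.
- Uniform consistency fails if $g$ is only assumed to be nondecreasing in the state.

To our knowledge these are the first minimax forecasting rates for non-invertible nonparametric recursions.

Several ingredients have known origins. Mixtures over finite sieves and information bounds for their risk follow (Yang and Barron 1999), and random restarts are familiar from (Herbster and Warmuth 1998). Running a recursion backwards, with a Jacobian correction, is standard for linear non-invertible models (Rosenblatt 2000) and in numerical shadowing (Hammel *et al.* 1987). Expansion rates are linked to information in Pesin's entropy formula and in posterior matching (Shayevitz and Feder 2011). The role of $\kappa$ parallels (Kesten 1973) and (Derrida and Hilhorst 1983).

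Section 2 introduces the estimate and the uniform results. Section 3 gives the polynomial rates. Section 4 describes the examples behind the lower bounds, and section 5 contains the proofs.

## 2. Uniform consistency of recursive sieve estimates

Let $(Z_t,W_t)$, $-\infty<t<\infty$, be stationary with values in $[-1,1]\times[0,1]^d$, and put $D=d+1$. Model (2) means that $W_t$ has density $k(Z_t,\cdot)$ given $Z_u$, $u\le t$, and $W_u$, $u<t$. The return $Y_t$ is the first coordinate of $W_t$, if necessary after a fixed increasing transformation. We write $y$ for the first coordinate of $w$ and set $\mathbf I_{t-1}=\sigma(W_u,u<t)$.

A prime on a function of $(z,w)$ denotes the derivative in $z$, and $\|\cdot\|_s$ is the Hölder norm of order $s$. We fix $\alpha\in(0,1)$, $s\ge3$ and $B>1$, and assume:

**(A1)** $\|g\|_s\le B$, $\|k\|_s\le B$, $|g|\le1-1/B$ and $k\ge1/B$.

**(A2)** $g'\ge1/B$.

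**(A3)** $Z_t$ has a bounded density $\pi$. From every initial state, the law of the chain after $m$ steps is within $Be^{-m/B}$ of $\pi$ in total variation.

Let $\mathbf P$ be the class of these models. (A2) says that, for a given observation, a higher state today leads to a higher state tomorrow. The derivative may be as large as $B$.

(A3) is a mixing condition and does not imply invertibility. The distinction is already visible for the moving average $Y_t=\eta_t-2\eta_{t-1}$, which is 1-dependent although its state obeys the expanding recursion $Z_{t+1}=2(Z_t-Y_t)$. Section 4 gives examples within $\mathbf P$.

Put

$$a_t=g'(Z_t,W_t),\qquad S_m=\sum_{t=1}^m\log a_t,\qquad \chi=E\log a_t .$$

Let $p_t(w)=E\{k(Z_t,w)\mid\mathbf I_{t-1}\}$ be the density of $W_t$ given the observed past, and let $K$ denote Kullback–Leibler divergence.

**Theorem 1.** *Under (A1)–(A3),*

$$E\,K\big(k(Z_t,\cdot),p_t\big)=\chi^+ .$$

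*In particular, if $z\mapsto k(z,\cdot)$ is one-to-one, then $Z_t$ is almost surely a function of the observed past if and only if $\chi\le0$.*

We now define the estimate. For $j\ge1$, let $\mathbf F_j$ be a maximal $2^{-js}$-separated set, in the supremum norm, of pairs $(\tilde g,\tilde k)$ satisfying (A1) and (A2), where $\tilde k$ is a conditional density. By the entropy bound for Hölder balls (Kolmogorov and Tikhomirov 1961),

$$\log|\mathbf F_j|\le C2^{jD}. \tag{3}$$

Each pair defines a working model with a hidden state $V_t$. The initial state is uniform on $[-1,1]$, and $W_t\sim\tilde k(V_t,\cdot)$. With probability $1-1/n$ the next state is $\tilde g(V_t,W_t)$. Otherwise it is drawn afresh from the uniform law. Let $Q_{\tilde g,\tilde k}$ be the resulting density of $(W_1,\dots,W_n)$, and set

$$\hat Q=\sum_{j\ge1}\frac{2^{-j}}{|\mathbf F_j|}\sum_{(\tilde g,\tilde k)\in\mathbf F_j}Q_{\tilde g,\tilde k}. \tag{4}$$

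The *recursive sieve estimate* $\hat q_t$ is the $\alpha$-quantile of $Y_t$ given $W_1,\dots,W_{t-1}$ under $\hat Q$. It uses $s$, $B$ and $n$, but no information about $\chi$. We make no claim about its computational cost.

For any forecasts $\tilde q_t$ based on $W_1,\dots,W_{t-1}$, define the risk

$$R_n(\tilde q)=\frac1n\sum_{t=1}^nE(\tilde q_t-q_t)^2 .$$

The benchmark $q_t$ uses the true model and the infinite past. By (A1), the loss is equivalent to the squared error of the conditional level, $\{pr(Y_t\le\tilde q_t\mid\mathbf I_{t-1})-\alpha\}^2$, which is unchanged by increasing transformations of the returns.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\alpha,s,d,B$, such that the following holds for all large $n$.*

*a) $\displaystyle\sup_{\mathbf P}R_n(\hat q)\le C/\log n$.*

*b) If $B\ge B_0(s,d)$, then $\displaystyle\inf_{\tilde q}\sup_{\mathbf P}R_n(\tilde q)\ge c/\log n$. This holds already for the models with $\chi=0$.*

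*c) Let $\mathbf P^0$ be the class obtained by weakening (A2) to $g'\ge0$. If $B\ge B_0(s,d)$, then $\displaystyle\inf_{\tilde q}\sup_{\mathbf P^0}R_n(\tilde q)\ge c$.*

The models used for c) are all invertible. Thus invertibility is neither necessary nor sufficient for uniform consistency.

The rate in a) and b) has a simple explanation. A sample determines $g$ only up to a power of $1/n$. When $\chi=0$, the walk $S_m$ needs about $\log^2n$ steps to amplify such an error. Locating the state again then costs about $\log n$ units of information.

## 3. Polynomial rates

Away from $\chi=0$, the rate depends on how often $S_m$ moves far against its drift. For $\kappa>0$ and $B_1>1$, consider the condition

**(A4)** $|\chi|\ge1/B_1$, and $E\exp\{-\kappa\,\mathrm{sgn}(\chi)S_m\}\le B_1$ for all $m\ge1$.

Every model in $\mathbf P$ with $\chi\ne0$ satisfies (A4) for some $\kappa$ and $B_1$, as we note after (8) below. Let $\mathbf P_+(\kappa)$ and $\mathbf P_-(\kappa)$ consist of the models in $\mathbf P$ which satisfy (A4) with $\chi>0$ and $\chi<0$ respectively. Put

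$$\mu_+=\min(\kappa s,\,2s-2),\qquad \mu_-=\min(\kappa s,\,2s).$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $\alpha,s,d,B,B_1,\kappa$, such that the following holds for all large $n$.*

*a) For either sign,*

$$\sup_{\mathbf P_\pm(\kappa)}R_n(\hat q)\le C(\log n)^9\,n^{-\mu_\pm/(\mu_\pm+D)} .$$

*b) If $B,B_1\ge B_0(s,d,\kappa)$, then*

$$\inf_{\tilde q}\sup_{\mathbf P_+(\kappa)}R_n(\tilde q)\ge c(\log n)^{-5}\,n^{-\mu_+/(\mu_++D)} .$$

Consider a single return series, so that $d=1$, and let $\kappa\ge2$. Up to logarithms, the error for $\chi<0$ is at most $n^{-s/(s+1)}$, the rate of bivariate regression. This case includes the contractions in $\mathbf P$. For $\chi>0$ the minimax rate is $n^{-(s-1)/s}$. One derivative is lost because the likelihood then involves $g'$ through a Jacobian. We claim no lower bound for $\mathbf P_-(\kappa)$.

## 4. A family of examples

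Let $\phi:[0,1]\to[-\frac12,\frac12]$ be nondecreasing and infinitely differentiable, with $\phi(1-y)=-\phi(y)$. Let it be negative on $[0,\frac14)$ and zero on $[\frac14,\frac34]$. With $\beta=\int\phi^2$, put

$$k(z,w)=1+z\phi(y),\qquad u(z,y)=z\phi(y)-\beta z^2 . \tag{5}$$

For $\kappa\ge0$, $\tau>0$ and $\lambda\ge0$, define

$$a(z,y)=e^{\lambda+\tau u(z,y)}\Big\{\int_0^1e^{-\kappa\tau u(z,x)}\big(1+z\phi(x)\big)dx\Big\}^{1/\kappa},$$

where the second factor is omitted if $\kappa=0$. The recursion is

$$g(z,w)=\frac12\int_{-1}^za(v,y)\,dv-\frac12\int_z^1a(v,y)\,dv-\frac{\tau\beta}3\Big(y-\frac12\Big), \tag{6}$$

so that $g'=a$.

**Lemma 1.** *Fix $\kappa\ge0$ and then a sufficiently small $\tau$. The following holds uniformly for small $\lambda$.*

*a) (A1)–(A3) hold for some $B$. Moreover, $\partial_yg\le-c$ and $E\{Z_{t+1}^2\mid Z_t\}\ge c$.*

*b) If $\kappa=\lambda=0$, then, given $Z_t$, $\log a_t$ has mean zero and variance at least $cZ_t^2$. If $\kappa>0$, then*

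$$E\{a_t^{-\kappa}\mid Z_t\}=e^{-\kappa\lambda},\qquad E\{\log a_t\mid Z_t\}\ge cZ_t^2 .$$

*c) We have $a\le e^\lambda$ for $y\in[\frac14,\frac34]$. There is an interval $J$ with the following property. For every $\eta>0$ there are $m_0$, $c_\eta>0$ and a set of "calm" sequences of $m_0$ returns in $[\frac38,\frac58]$ such that, for $\lambda$ small enough:*

- *each calm sequence maps $[-1,1]$ into an interval of length at most $\eta$;*
- *from every initial state, the law of the final state, restricted to calm sequences, has density at least $c_\eta$ on $J$.*

Thus $\kappa=\lambda=0$ gives a model with $\chi=0$, and $\kappa>0$ gives a non-invertible model in $\mathbf P_+(\kappa)$.

## 5. Technical results and proofs

Throughout, $L=\log n$, the sample size $n$ is large, and $c,C$ denote positive constants which may change from line to line.

We use two standard facts. First, if $U$ has density $\varpi$ and $r(\cdot\mid v)\ge0$ has integral at most one for every $v$, then the mutual information satisfies

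$$I(U;V)\ge E\log\{r(U\mid V)/\varpi(U)\}. \tag{7}$$

Second, let $f$ be bounded with stationary mean $\bar f$. By (A3), the function $\Psi(z)=\sum_{t\ge1}E\{f(Z_t,W_t)-\bar f\mid Z_1=z\}$ is bounded. Hence $f(Z_t,W_t)-\bar f+\Psi(Z_{t+1})-\Psi(Z_t)$ is a bounded martingale difference. For every initial law, therefore,

$$\sum_{t=u}^{v-1}\{f(Z_t,W_t)-\bar f\}=M_v-M_u+O(1), \tag{8}$$

where $M$ is a martingale with bounded increments. By Azuma's inequality, a sum of $m$ such terms exceeds $x$ in modulus with probability at most $Ce^{-cx^2/m}$. Likewise, the expectation in (A4) is at most $\exp\{C\kappa-\kappa|\chi|m+C\kappa^2m\}$, which is bounded in $m$ for $\kappa\le|\chi|/C$.

For a density $Q$ of $n$ observations, with successive conditional densities $Q_t$, put

$$K_n(Q)=\sum_{t=1}^nE\,K(p_t,Q_t)\ge0,\qquad \Gamma=E\,K\big(k(Z_t,\cdot),p_t\big).$$

Then

$$K_n(Q)+n\Gamma=E\log\frac{\prod_{t\le n}k(Z_t,W_t)}{Q(W_1,\dots,W_n)} . \tag{9}$$

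Pinsker's inequality, the bound $p_t\ge1/B$, (3) and (4) give

$$nR_n(\hat q)\le CK_n(\hat Q)\le C\{2^{jD}+K_n(Q_{\tilde g,\tilde k})\}\quad\text{for every }(\tilde g,\tilde k)\in\mathbf F_j. \tag{10}$$

**Lemma 2.** *Under (A1)–(A3), $\Gamma\ge\chi^+$.*

*Proof.* Clearly $\Gamma\ge0$. Let $P_n$ be the true density of $(W_1,\dots,W_n)$. By martingale convergence, the conditional density given the last $j$ observations tends to $p_t$ as $j\to\infty$. All these densities lie between $1/B$ and $B$, so $K_n(P_n)=o(n)$. By (9),

$$I(Z_1;W_1,\dots,W_n)=n\Gamma+o(n).$$

For fixed observations, $Z_{n+1}$ is an increasing function of $Z_1$ with values in $[-1,1]$ and derivative $e^{S_n}$. Half of this derivative is an admissible $r$ in (7). Hence the information is at least $n\chi-\log(2\|\pi\|_\infty)$. $\square$

For the upper bounds, let $\delta=2^{-j}$ be of the order of a fixed negative power of $n$, and put $\epsilon=\delta^s$. Choose $(\tilde g,\tilde k)\in\mathbf F_j$ within $\epsilon$ of $(g,k)$. By interpolation between the supremum and Hölder norms,

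$$\|\partial_z^i(\tilde g-g)\|_\infty+\|\partial_z^i(\tilde k-k)\|_\infty\le C\epsilon\delta^{-i},\qquad i=0,1,2. \tag{11}$$

The *mirror pair* $(2g-\tilde g,\,2k-\tilde k)$ also satisfies (11), and it satisfies (A1) and (A2) with $3B$ in place of $B$. The following construction and Lemma 3 apply to both pairs.

Cut the time interval $[1,n+1]$ into $N$ segments $[u,v]$ with integer endpoints. The cuts may depend on the whole path. The *anchor* of a segment is $u$ if $\chi\le0$ and $v$ if $\chi>0$. Let $x$ be uniform on $[-\epsilon,\epsilon]$ and independent of the process. On each segment, let $V_u,\dots,V_v$ solve $V_{t+1}=\tilde g(V_t,W_t)$, with error $e_t=V_t-Z_t$ equal to $x$ at the anchor.

Put $b_t=a_t$ if $\chi\le0$ and $b_t=1/a_t$ if $\chi>0$, so that $E\log b_t=-|\chi|$. For $i\le t$, write

$$\Pi(i,t)=\Pi(t,i)=b_i\cdots b_{t-1},$$

where an empty product equals one.

By the mean value theorem, $e_{t+1}=\tilde a_te_t+O(\epsilon)$ with $|\log(\tilde a_t/a_t)|\le C|e_t|$. Since $|Z_t|\le1-1/B$ and $\tilde g'\ge c$, a backward step is possible whenever $|e_{t+1}|$ is below a fixed constant, and then $|e_t|\le C(|e_{t+1}|+\epsilon)$. Let $e$ be the error at the end of step $t$ nearer to the anchor, and $e^*$ the error at its other end. For small $e$ we obtain in both cases

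$$|e^*|\le b_t|e|\exp(C|e|)+C\epsilon . \tag{12}$$

**Lemma 3.** *Suppose that these orbits exist. For $u\le t<v$ put*

$$\Delta_t=\log\frac{k(Z_t,W_t)}{\tilde k(V_t,W_t)}+1_{\{\chi>0\}}\log\frac{\tilde g'(V_t,W_t)}{a_t}.$$

*Then*

$$K_n(Q_{\tilde g,\tilde k})+n(\Gamma-\chi^+)\le CL\,EN+E\sum_{t=1}^n\Delta_t .$$

*Proof.* The working model restarts exactly at the cuts with probability at least $n^{-N}$. Therefore, on every path,

$$Q_{\tilde g,\tilde k}(W_1,\dots,W_n)\ge n^{-N}\prod_{[u,v]}\frac12\int_{-1}^1\prod_{t=u}^{v-1}\tilde k(V_t,W_t)\,dV_u .$$

Restrict each integral to the orbits whose error at the anchor is at most $\epsilon$. If $\chi>0$, substitute $V_v$ for $V_u$, which divides the integrand by $\prod_t\tilde g'(V_t,W_t)$. Jensen's inequality in $x$ then yields

$$\log\frac{\prod_tk(Z_t,W_t)}{Q_{\tilde g,\tilde k}(W_1,\dots,W_n)}\le N\log\frac n\epsilon+1_{\{\chi>0\}}S_n+E_x\sum_t\Delta_t .$$

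Take expectations and use (9). $\square$

**Proof of Theorems 1 and 2 a).** Take $\delta\asymp n^{-1/(2D)}$. Proceeding forward in time, close a segment as soon as it contains a product $\Pi(i,v)>\epsilon^{-1/4}$ or its length reaches $L^2$. All products within a segment are then at most $B\epsilon^{-1/4}$.

As long as $|e|\le\sqrt\epsilon$, (12) gives $|e^*|\le b_t|e|+C\epsilon$. By induction from the anchor, the orbits exist and

$$|e_t|\le CL^2\epsilon^{3/4}\le\sqrt\epsilon .$$

By (11), $|\Delta_t|\le C(\sqrt\epsilon+\epsilon/\delta)\le n^{-c}$.

To count the segments, apply (8) to $\log b_t$, whose mean is nonpositive. On every segment shorter than $L^2$, except possibly the last, $M$ oscillates by at least $2c_1L$ for some $c_1>0$. Consider the successive stopping times at which $M$ has moved by at least $c_1L$ since the preceding one. Each of these segments has such a time in $(u,v]$. By orthogonality of martingale increments, the expected number of stopping times up to $n+1$ is at most $Cn/L^2$. Hence $EN\le Cn/L^2$, and Lemma 3 gives

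$$K_n(Q_{\tilde g,\tilde k})+n(\Gamma-\chi^+)\le Cn/L .$$

Both terms on the left are nonnegative, the second by Lemma 2. Letting $n\to\infty$ shows that $\Gamma=\chi^+$, and (10) gives Theorem 2 a).

Finally, $\Gamma=0$ means that $k(Z_t,\cdot)=p_t$ almost surely. If $z\mapsto k(z,\cdot)$ is one-to-one, this holds exactly when $Z_t$ is a function of the observed past. $\square$

**Proof of Theorem 3 a).** By Jensen's inequality we may assume $\kappa\le2$. Let $\mu$ be the relevant exponent and take $\delta\asymp n^{-1/(\mu+D)}$.

i) Let $m$ be a sufficiently large multiple of $L$, rounded up. Let $G$ be the event that all products of $m$ consecutive terms among $b_1,\dots,b_n$ are at most $\epsilon^2$. By (8) and $|\chi|\ge1/B_1$, we have $pr(G^c)\le1/n$. Put

$$A_t=\max\{\Pi(i,i'):i,i'\in[t-2m,t+2m]\},\qquad U_t=\min(1,\epsilon A_t)\ge\epsilon .$$

(A4) gives $EA_t^\kappa\le Cm^2$. Consequently

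$$EU_t^2\le Cm^2\epsilon^\kappa,\qquad EU_t\le Cm^2\epsilon^{\min(\kappa,1)} . \tag{13}$$

Proceeding forward, close a segment as soon as it contains a product $\Pi(i,v)>m^{-3}/\epsilon$. On $G$ we may take $v-i<m$, because deleting the first $m$ factors increases the product. Hence $\epsilon A_v>m^{-3}$, and Markov's inequality gives

$$EN\le2+Cnm^8\epsilon^\kappa . \tag{14}$$

ii) We claim that on $G$ the orbits exist and

$$|e_t|\le C\epsilon\sum_i\Pi(t,i)\le CmU_t , \tag{15}$$

where $i$ runs from $t$ towards the anchor, stopping at the anchor or after $m$ steps.

Suppose that all errors nearer to the anchor are at most $1/m$. Iterate (12) over this range. The exponential factors have a bounded product. The initial error is either at most $\epsilon$, or it is multiplied by a product at most $\epsilon^2$. This proves the first inequality.

Within a segment, $\epsilon\Pi\le Bm^{-3}$. This gives the second inequality and also $|e_t|\le Cm^{-2}\le1/m$, which continues the induction.

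iii) Let $\chi<0$. The forward orbits always exist, and $V_t$ is determined before $W_t$ is drawn. Therefore

$$E\Delta_t=E\,K\big(k(Z_t,\cdot),\tilde k(V_t,\cdot)\big)\le C(Ee_t^2+\epsilon^2)\le C(m^4\epsilon^\kappa+1/n).$$

Lemma 3, Theorem 1, (14) and (10) give the assertion.

iv) Let $\chi>0$. Now $V_t$ depends on the future, and we cancel the first-order terms by means of the mirror pair. Use the superscript $+$ for the sieve pair with anchor error $x$, and $-$ for the mirror pair with anchor error $-x$. Use the same segments for both. On $G^c$, use segments of length one instead. There the orbits exist and $\Delta_t^\pm$ is bounded, and (14) remains valid. Since $K_n\ge0$, Lemma 3 gives

$$K_n(Q^+)\le K_n(Q^+)+K_n(Q^-)\le CL\,EN+E\sum_t(\Delta_t^++\Delta_t^-). \tag{16}$$

Work on $G$, and put $\bar e_t=\max|e_t^\pm|$ and $\sigma_t=e_t^++e_t^-$. By (11),

$$e_{t+1}^\pm=a_te_t^\pm\pm(\tilde g-g)(Z_t,W_t)+O\big(\bar e_t(\bar e_t+\epsilon/\delta)\big).$$

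Adding the two equations gives

$$\sigma_t=b_t\sigma_{t+1}+O\big(\bar e_t(\bar e_t+\epsilon/\delta)\big),\qquad\sigma_v=0 .$$

For $t\le i\le\min(t+m,v)$, the first inequality of (15) shows that both $\bar e_i$ and $\Pi(t,i)\bar e_i$ are at most $CmU_t$. Iterating over this range, we obtain

$$|\sigma_t|\le C\epsilon^2+Cm^3U_t(U_t+\epsilon/\delta).$$

Now expand the logarithms in $\Delta_t^\pm$. The terms linear in $\tilde k-k$ and in $\tilde g'-g'$, evaluated at $(Z_t,W_t)$, cancel. Since $s\ge3$, (11) yields

$$|\Delta_t^++\Delta_t^-|\le C\big(|\sigma_t|+\bar e_t^2+\bar e_t\epsilon\delta^{-2}+\epsilon^2\delta^{-2}\big)\le Cm^3U_t\big(U_t+\epsilon\delta^{-2}\big).$$

By (13), the right-hand side has expectation at most $Cm^5(\delta^{\kappa s}+\delta^{2s-2})$. Insert this and (14) in (16), and apply (10). $\square$

We turn to the examples and the lower bounds.

**Proof of Lemma 1.** Under $k(z,\cdot)$, the variable $u$ has mean zero and variance $z^2(\beta-\beta^2z^2)$, and $|u|\le|z|$. For $\kappa>0$, the second factor of $a$ therefore lies between $\exp(cz^2)$ and $\exp(\kappa\tau^2z^2/2)$. By symmetry it is even in $z$. Part b) follows.

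For $\lambda=0$ we have $a=1+\tau u+O(\tau^2)$ and $\partial_ya=\tau z\phi'(y)a$. Hence

$$|g|\le1-\frac{\tau\beta}6+O(\tau^2),\qquad \partial_yg=\frac\tau2\phi'(y)(z^2-1)-\frac{\tau\beta}3+O(\tau^2).$$

For small $\tau$ this gives (A1), (A2) and $\partial_yg\le-c$, and these properties persist for small $\lambda$. In particular, the state has a bounded transition density.

For $y\in[\frac14,\frac34]$ we have $g=g_0(z)-\frac{\tau\beta}3(y-\frac12)$, where $g_0$ is odd and $0<g_0'(z)\le\exp(\lambda-\tau\beta z^2/2)$. A return in $[\frac38,\frac58]$ thus spreads mass $\frac14$ uniformly over an interval of length $\tau\beta/12$ centred at $g_0(z)$. This bounds $E\{Z_{t+1}^2\mid Z_t\}$ from below.

For $\lambda=0$, the iterates of $g_0$ shrink $[-1,1]$ to zero. So, for small $\lambda$, sufficiently many returns close to $\frac12$ map $[-1,1]$ into any prescribed neighbourhood of zero. Appending one arbitrary return in $[\frac38,\frac58]$ proves c) with $J=[-\tau\beta/48,\tau\beta/48]$. Part c) is a Doeblin condition, which implies (A3). $\square$

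Below we modify $g$ only for $y\notin[\frac38,\frac58]$, and we keep $\partial_yg\le-c$. This preserves the calm sequences, the bound on $E\{Z_{t+1}^2\mid Z_t\}$, the bounded transition density and (A3). It also ensures $\pi\ge c$ on $J$.

**Lemma 4.** *Let $k$ be given by (5). For any forecasts $\tilde q$ there is a density $Q$, not depending on $g$, such that $K_n(Q)\le CnR_n(\tilde q)$.*

*Proof.* Since $k$ is affine in $z$, we have $p_t=k(\bar Z_t,\cdot)$ with $\bar Z_t=E\{Z_t\mid\mathbf I_{t-1}\}$. The quantile $q(z)$ of the return under $k(z,\cdot)$ solves $q+z\int_0^q\phi=\alpha$. It stays in a compact subset of $(0,1)$, where $\int_0^q\phi<0$. Hence $q'\ge c$.

Project $\tilde q_t$ onto the range of $q$, write the result as $q(\tilde z_t)$, and set $Q_t=k(\tilde z_t,\cdot)$. Then $K(p_t,Q_t)\le C(\tilde z_t-\bar Z_t)^2\le C(\tilde q_t-q_t)^2$. $\square$

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $[\frac18,\frac78]$ and equal to one on $[\frac14,\frac34]$. The *bump* of a cube is the product of rescaled copies of $\psi$, one for each coordinate. The *core* of the cube is the concentric cube of half the side length.

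**Proof of Theorem 2 b).** Take $g$ from (6) with $\kappa=\lambda=0$. Divide $[\frac14,\frac38]$ into intervals of length $\delta=1/(8n^2)$, with bumps $\psi_i$. Put $\epsilon=\delta^s$ and

$$g_\theta(z,w)=g(z,w)+\epsilon\sum_i\theta_i\psi_i(y), \tag{17}$$

where the $\theta_i$ are independent and uniform on $[0,1]$. For large $B$ all these models belong to $\mathbf P$. Since $g_\theta'=a$, they have $\chi=0$, so $p_t=k(Z_t,\cdot)$ by Theorem 1.

The loss $\sum_tK(k(Z_t,\cdot),Q_t)$ is nonnegative, and every stationary density is at least $c$ on $J$. At the cost of a constant factor, we may therefore let $Z_1$ be uniform on $J$ and independent of $\theta$. The expected loss is then at least the mutual information between $(Z_1,\theta)$ and the sample. By Lemma 4,

$$n\sup_\theta R_n(\tilde q)\ge c\,I(Z_1,\theta;W_1,\dots,W_n). \tag{18}$$

Decompose this information by the chain rule into blocks $(t,t+m]$, where $t$ is a positive multiple of $m$. With probability at least $c$, the return $Y_t$ lies in the core of an interval $i$ which has not been visited before. Condition on such a value of $W_1,\dots,W_t$. The information in the block is at least its information about $\theta_i$ given $Z_1$ and the other coefficients. Under this conditioning $\theta_i$ is still uniform.

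For fixed observations, $Z_{t+m+1}$ is a nondecreasing function of $\theta_i$, and

$$\frac{\partial Z_{t+m+1}}{\partial\theta_i}\ge\epsilon e^S,\qquad S=\sum_{v=t+1}^{t+m}\log a_v .$$

Further visits to interval $i$ only add nonnegative terms to this derivative. Apply (7) with $r=\frac12+\frac14\,\partial Z_{t+m+1}/\partial\theta_i$. The conditional information is at least

$$ES^++\log(\epsilon/4)\ge ES^+-CL . \tag{19}$$

By Lemma 1, for every $\theta$ and every starting state, $S$ is a sum of bounded martingale differences with $ES^2\ge cm$ and $ES^4\le Cm^2$. Hölder's inequality gives $ES^+=\frac12E|S|\ge c\sqrt m$. If $m$ is a sufficiently large multiple of $L^2$, then (19) is at least $L$. There are at least $cn/L^2$ blocks, so the information in (18) is at least $cn/L$. $\square$

**Proof of Theorem 2 c).** Take $g$ from (6) with $\kappa=1$ and $\lambda=0$. Let $\omega_0$ be nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$, with $\|\omega_0\|_s<\infty$ and $\int_0^1|\log\omega_0|<\infty$. For a small fixed $\rho>0$ put

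$$\omega(y)=\omega_0\big((1-n^{-1/2}-y)/\rho\big).$$

Let $g_*(y)=-1+c_2(2-y)$, with $c_2>0$ so small that $g_*<g$. In (17), replace $g$ by $\omega g+(1-\omega)g_*$. This function has $z$-derivative $\omega a\ge0$ and $y$-derivative at most $-c$. The models therefore belong to $\mathbf P^0$ for large $B$.

A return with $\omega(Y_t)=0$ reveals the next state, and such a return has almost surely occurred in the past. So the models are invertible, and (18) and (19) hold with $S=\sum_v\log\{\omega(Y_v)a(Z_v,Y_v)\}$.

Let $S'$ be this sum with $\log\omega(Y_v)$ omitted whenever $\omega(Y_v)=0$. By Lemma 1, $ES'\ge c(m-1)-C\rho m$, with constants independent of $\rho$. Moreover, $S'\le Cm$ and $pr(S\ne S')\le2m/\sqrt n$. For small $\rho$ and $m\asymp L$, it follows that $ES^+\ge cm$. If $m$ is a sufficiently large multiple of $L$, then (19) is at least $cm$. The information in (18) is thus at least $cn$. $\square$

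The last lower bound uses the fact that for $\chi>0$ the state can be recovered from future observations. The ordering argument is of a kind familiar for monotone random systems, compare (Chueshov and Scheutzow 2004).

**Lemma 5.** *Assume (A1)–(A3) and $\chi\ge c$, and start the chain from the uniform law. Let $\hat Z_1$ be drawn from the conditional law of $Z_1$ given $W_1,\dots,W_m$. Then*

$$pr\big(|\hat Z_1-Z_1|>2e^{-m\chi/4}\big)\le Ce^{-cm}.$$

*Proof.* Let $\hat Z_t$ be the orbit of $\hat Z_1$ under the same observations, and put $d_t=|\hat Z_t-Z_t|$. The two orbits have the same law, and by (A2) they never cross. Hence $\sum_{t\le m}d_t=|\sum_{t\le m}\hat Z_t-\sum_{t\le m}Z_t|$.

Fix $\eta>0$. By (8), outside an event of probability $Ce^{-cm}$, this sum is at most $\eta m$ and $S_m\ge m\chi/2$. Since $\log g'$ is Lipschitz in $z$,

$$2\ge d_{m+1}\ge d_1\exp\Big(S_m-C\sum_{t\le m}d_t\Big).$$

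A sufficiently small $\eta$ gives the assertion. $\square$

**Proof of Theorem 3 b).** Write $\mu=\mu_+$, $\delta=(L^3/n)^{1/(\mu+D)}$ and $\epsilon=\delta^s$. Take $g$ from (6) with the given $\kappa$ and with $\lambda=\delta$.

i) Call $t$ a *visit* if $Y_t\in[\frac14,\frac14+L^{-2}]$. Since $k=1$ there, a visit always has conditional probability $L^{-2}$. Place $H\ge c\delta^{-D}L^{-2}$ disjoint cubes of side $\delta$, with bumps $\psi_i$, in

$$J\times[\tfrac14,\tfrac14+L^{-2}]\times[0,1]^{d-1}.$$

For $\theta$ uniform on $\{0,1\}^H$, put

$$g_\theta(z,w)=g\Big(z-\epsilon\sum_i\theta_i\psi_i(z,w),\ w\Big).$$

These functions have bounded Hölder norms, and their first derivatives differ from those of $g$ by $O(\delta^{s-1})$. By Lemma 1, the models have $\chi\ge c$ and

$$E\{a_t^{-\kappa}\mid Z_t\}\le e^{-\kappa\delta}(1+C\delta^{s-1})\le1 .$$

Hence they belong to $\mathbf P_+(\kappa)$ for large $B$ and $B_1$.

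Since $K_n(Q)=K_n(P_n)+K(P_n,Q)$, Lemma 4 gives

$$n\sup_\theta R_n(\tilde q)\ge c\,I(\theta;W_1,\dots,W_n).$$

We show that each $\theta_i$ can be estimated with error probability tending to zero, uniformly in $i$. By Fano's inequality and the independence of the $\theta_i$, the information is then at least $H/2\ge cL^{-5}n^{D/(\mu+D)}$. This will prove the theorem.

ii) Let $m$ be a large multiple of $L$, rounded up. Divide the sample into $n'\asymp n/L$ windows of length $2m+1$. Call a window with midpoint $t$ *clean* if it contains no visit except possibly $t$. This event is observable. Put

$$Z_t^*=Z_t-\epsilon\sum_i\theta_i\psi_i(Z_t,W_t),$$

so that $Z_{t+1}=g(Z_t^*,W_t)$.

In a clean window, all steps other than $t$ follow the known function $g$. Also, $Z_{t+1}$ has a bounded density. Restricted to clean windows, the law of $(Z_{t+1},W_{t+1},\dots,W_{t+m})$ is therefore at most a constant times the law in Lemma 5. By that lemma and (A2), with probability at least $1-1/n$ we can compute $Z_t^*$ within $\delta^{D+s+1}$ in all clean windows. The tests below use these approximations.

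iii) Suppose $\mu=2s-2$. Let $\zeta$ be Lipschitz on $[0,1]$, zero at both endpoints and equal to the identity on $[\frac18,\frac78]$. Let $\psi_d$ be the bump of $[0,1]^d$. Define $\xi_i$ to be zero outside cube $i$ and, in the rescaled coordinates of that cube, equal to

$$\zeta(z)\Big\{\psi_d(w)-\int\psi_d\Big\}.$$

The map $Z_t\mapsto Z_t^*$ preserves each cube. In rescaled coordinates it moves points only within $[\frac18,\frac78]$. Hence, on cube $i$,

$$\xi_i(Z_t^*,W_t)=\xi_i(Z_t,W_t)-\theta_i\,\delta^{s-1}\psi(z)\psi_d(w)\Big\{\psi_d(w)-\int\psi_d\Big\},$$

where $(z,w)$ are the rescaled coordinates of $(Z_t,W_t)$. Given $Z_t$, the first term has mean zero. Moreover, $\int\psi_d(\psi_d-\int\psi_d)>0$.

Condition on the past at the start of a window. Restricted to the event of no visit before $t$, the state $Z_t$ has density between $c$ and $C$ on $J$, by Lemma 1. The conditional probability of no visit after $t$ is the constant $(1-L^{-2})^m\ge\frac12$. So $\xi_i(Z_t^*,W_t)1_{\{\text{clean}\}}$ has conditional mean zero if $\theta_i=0$, and at most $-c\delta^{D+s-1}$ if $\theta_i=1$. Its conditional second moment is at most $C\delta^D$.

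Average these variables over the windows and compare the average with $-\frac c2\delta^{D+s-1}$. Approximating $Z_t^*$ changes the average by only $O(\delta^{D+s})$. By Chebyshev's inequality for martingales, the error probability is at most

$$\frac C{n'\delta^{D+2s-2}}+\frac1n\to0 .$$

iv) Suppose $\mu=\kappa s$. In each window, let $\underline Z_t$ be the orbit of $g$ started from $-1$ at the beginning of the window. It is observable, and $Z_t\ge\underline Z_t$ if the window is clean. Declare $\theta_i=1$ if, in some clean window, the computed point $(Z_t^*,W_t)$ lies in cube $i$ and satisfies $Z_t^*<\underline Z_t-\epsilon/4$.

Assume that the approximations in ii) are accurate. This inequality then forces $Z_t^*<Z_t$. Since the supports of the bumps stay $\delta/8$ away from the boundaries of their cubes, there is no false declaration. Conversely, $\theta_i=1$ is detected if, in some clean window,

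$$Z_t-\underline Z_t\le\epsilon/2\quad\text{and}\quad(Z_t,W_t)\text{ lies in the core of cube }i. \tag{20}$$

It remains to bound the probability of this event from below.

Consider the recursion $g$ under the tilted kernel $k^\dagger=e^{\kappa\lambda}a^{-\kappa}k$, started uniformly on $J$. As $k^\dagger/k$ is bounded above and below, this chain satisfies (A3) and has $EZ_t^2\ge c$. Its drift at $z$ is

$$\int k^\dagger\log a\,dw=\lambda-\kappa^{-1}K\big(k^\dagger(z,\cdot),k(z,\cdot)\big)\le\lambda-cz^2 .$$

By (8), with tilted probability at least $\frac34$ we have $S_j\le C-cj$ for all $j$. On this event, the first time $T$ with $S_T\le\log\epsilon$ is at most $CL$. A visit during the first $CL$ steps has tilted probability $O(1/L)$. Hence there is a deterministic $j_0\le CL$ such that the event

$$F=\{T=j_0,\ \ S_j\le C-cj\text{ for }j\le j_0,\ \text{ no visit up to }j_0\}$$

has tilted probability at least $c/L$. On $F$, the likelihood ratio of the original law to the tilted law is $\exp(\kappa S_{j_0}-\kappa\lambda j_0)\ge c\epsilon^\kappa$. Thus $pr(F)\ge c\epsilon^\kappa/L$.

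On $F$, let a second orbit start at distance $d_0\le\eta$ from the state. After $j$ steps its distance satisfies $d_j\le d_0\exp(S_j+C\sum_{l<j}d_l)$. For a sufficiently small fixed $\eta\le\frac16$, induction gives $d_j\le2\eta e^{S_j}$, and so $d_{j_0}\le2\eta\epsilon$.

Take the calm sequences for this $\eta$. We may assume $m\ge j_0+2m_0$. Let the first half of a window consist of four consecutive parts:

1. a stretch without visits;
2. a calm sequence;
3. a path in $F$;
4. a second calm sequence.

The second part brings the gap between $Z$ and $\underline Z$ below $\eta$ and gives the state a density at least $c$ on $J$. The third reduces the gap to $2\eta\epsilon$. The fourth leaves it below $3\eta\epsilon\le\epsilon/2$ and spreads the state over $J$ again.

Consequently, given the past, a window is clean and satisfies (20) with probability at least $c\delta^{D+\kappa s}/L$. All $n'$ windows fail with probability at most $e^{-cL}$. This completes the proof. $\square$

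## References

Biau, G., Patra, B., 2011. Sequential quantile prediction of time series, IEEE Transactions on Information Theory 57, 1664-1674.

Blasques, F., Gorgi, P., Koopman, S.J., Wintenberger, O., 2018. Feasible invertibility conditions and maximum likelihood estimation for observation-driven models, Electronic Journal of Statistics 12, 1019-1052.

Bollerslev, T., 1986. Generalized autoregressive conditional heteroskedasticity, Journal of Econometrics 31, 307-327.

Bühlmann, P., McNeil, A.J., 2002. An algorithm for nonparametric GARCH modelling, Computational Statistics and Data Analysis 40, 665-683.

Chan, K.S., Tong, H., 2010. A note on the invertibility of nonlinear ARMA models, Journal of Statistical Planning and Inference 140, 3709-3714.

Chueshov, I., Scheutzow, M., 2004. On the structure of attractors and invariant measures for a class of monotone random systems, Dynamical Systems 19, 127-144.

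Deng, R., Shen, G., Chan, N.H., 2026. Nonparametric GARCH: An iterated neural estimator, arXiv:2611.04157.

Derrida, B., Hilhorst, H.J., 1983. Singular behaviour of certain infinite products of random 2×2 matrices, Journal of Physics A 16, 2641-2654.

Dogariu, E., Brahmbhatt, A., Hazan, E., 2025. Universal learning of nonlinear dynamics, arXiv:2508.11990.

Engle, R.F., Manganelli, S., 2004. CAViaR: Conditional autoregressive value at risk by regression quantiles, Journal of Business and Economic Statistics 22, 367-381.

Franke, J., Stockis, J.-P., Tadjuidje, J., 2007. Quantile sieve estimates for time series, SFB 649 Discussion Paper 2007-005, Berlin.

Granger, C.W.J., Andersen, A., 1978. On the invertibility of time series models, Stochastic Processes and their Applications 8, 87-92.

Hammel, S.M., Yorke, J.A., Grebogi, C., 1987. Do numerical orbits of chaotic dynamical processes represent true orbits?, Journal of Complexity 3, 136-145.

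Herbster, M., Warmuth, M.K., 1998. Tracking the best expert, Machine Learning 32, 151-178.

Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices, Acta Mathematica 131, 207-248.

Kolmogorov, A.N., Tikhomirov, V.M., 1961. ε-entropy and ε-capacity of sets in function spaces, American Mathematical Society Translations (2) 17, 277-364.

Meister, A., Kreiss, J.-P., 2016. Statistical inference for nonparametric GARCH models, Stochastic Processes and their Applications 126, 3009-3040.

Rosenblatt, M., 2000. Gaussian and Non-Gaussian Linear Time Series and Random Fields (Springer-Verlag, New York).

Shayevitz, O., Feder, M., 2011. Optimal feedback communication via posterior matching, IEEE Transactions on Information Theory 57, 1186-1222.

Sorokin, A., 2011. Non-invertibility in some heteroscedastic models, arXiv:1104.3318.

Straumann, D., Mikosch, T., 2006. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach, Annals of Statistics 34, 2449-2495.

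Wechsung, M., Neumann, M.H., 2022. Consistency of a nonparametric least squares estimator in integer-valued GARCH models, Journal of Nonparametric Statistics 34, arXiv:2009.10383.

Wintenberger, O., 2013. Continuous invertibility and stable QML estimation of the EGARCH(1,1) model, Scandinavian Journal of Statistics 40, 846-867.

Yang, Y., Barron, A., 1999. Information-theoretic determination of minimax rates of convergence, Annals of Statistics 27, 1564-1599.
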